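# Berry–Esseen bounds for extremal regression and the worst-case cost of strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of intermediate conditional quantiles and expectiles of a heavy-tailed response have the same Gaussian limit for independent data as for sufficiently fast $\alpha$-mixing data. We quantify this fact. Let $h$ be the bandwidth, $p$ the covariate dimension, $v$ the tail probability and $k=nh^pv$. Assume local Lipschitz and anti-clustering conditions, and $\alpha(j)=O(j^{-a})$ for some $a>0$. The Kolmogorov distance between the joint laws of finitely many quantile estimators under dependent and independent sampling is then $O(k^{-1/2}+R)$, with
$$R=\min\{(h^{p(a-2)}/v)^{1/a},\ (nh^{p(a+1)})^{1/(a+2)}\},$$
up to a short-lag term that is absent when pairs of covariates have uniformly bounded densities. Under a von Mises condition, adding explicit bias terms gives a Berry–Esseen bound. When these terms tend to zero, we construct stationary sequences showing, along subsequences, that neither $k^{-1/2}$ nor $R$ can be improved in that bound. The condition $R\to0$ is then necessary and sufficient for asymptotic normality throughout the class. Under moment conditions we obtain analogous bounds for expectiles, whose dependence term is optimal for an explicit range of $a$.

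*Keywords and phrases:* Berry–Esseen bound, conditional expectiles, conditional quantiles, heavy tails, mixing, nonparametric regression.

## 1. Introduction

### 1.1. Motivation

Nonparametric inference about the far tail of $Y$ given $X=x\in\mathbb R^p$ starts from kernel estimators of intermediate conditional quantiles [5] and expectiles [9]. Daouia, Stupfler and Usseglio-Carleve [6, Theorems 2.1 and 3.1] proved that their Gaussian limits are unchanged by $\alpha$-mixing. If $\alpha(j)\asymp j^{-a}$, their $\alpha$-mixing conditions require $a>2$ for quantiles, and $a>2+2/\delta$ for expectiles with $2+\delta$ moments. They also require block lengths whose existence can force $a$ to be much larger. Bladt, Glargaard and Henningsen [2] have since proved a functional limit theorem under $\beta$-mixing, again with block conditions. These results do not say how much dependence distorts the law of the estimators, nor how much mixing is really needed.

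Rates of normal approximation are known in neighboring problems. For sums of a stationary sequence, the rate $n^{-1/2}$ was obtained up to logarithms under geometric $\alpha$-mixing in [19], and exactly under uniform mixing in [18] and under physical dependence in [11, 12]. Lahiri and Sun [14] reach this rate for central unconditional quantiles, assuming $a>12$ and an approximate Markov property. Kuffner, Lee and Young [13] treat kernel density estimators for $a>2$, under assumptions on joint densities of every order. Block conditions were removed from the central limit theorem for kernel density estimators in [3, 8]. None of these works covers summands that are localized in both the covariate and the response.

### 1.2. Contribution and outline of the paper

Let $\tau_n\uparrow1$ be the level and $h_n$ the bandwidth. Put $v_n=1-\tau_n$ and $k_n=nh_n^pv_n$. We say that the data *mix at rate* $a\in(0,\infty)$ if $\alpha(j)=O(j^{-a})$, and at rate $\infty$ if $\alpha(j)$ decays geometrically. Define
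$$R_n(a)=h_n^p\min\Big\{(h_n^{2p}v_n)^{-1/a},\ (n/h_n^p)^{1/(a+2)}\Big\},\qquad R_n(\infty)=h_n^p\log\frac1{h_nv_n}. \tag{1}$$

We work under the local regularity and anti-clustering conditions of [6], without their block and summability conditions. For every $a$, we show that dependence changes the joint law of the quantile estimators by $O(k_n^{-1/2}+R_n(a))$, apart from a short-lag term. Under a von Mises condition this yields a Berry–Esseen bound with explicit bias terms. Our bounds are stated for arbitrary mixing coefficients, and they extend the $\alpha$-mixing parts of both theorems of [6] to weaker hypotheses.

When the bias terms tend to zero, we prove that the order $\min(1,R_n(a))$ is attained along a subsequence whenever it dominates $k_n^{-1/2}$. This holds for every admissible marginal law, kernel and choice of tuning sequences. For expectiles with $2+\delta$ moments, the dependence terms in our upper and lower bounds match when $a\le2$, and when $a>1+2/\delta$ under a stronger moment condition on pairs.

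The upper bounds rest on a normal approximation theorem that cuts the sample into adjacent blocks, with no gaps. Making the blocks independent costs a higher power of the target error, which absorbs the logarithms produced by Fourier inversion. The telescoping of covariances used there follows the Lindeberg method of Rio [17]. The reduction of quantiles and expectiles to sums is as in [6, 14]. The lower bound combines two known devices: superposing finitely dependent layers, as in [10], and rare long sojourns, as in [7].

Sections 2 and 3 treat quantiles and expectiles. Section 4 gives the lower bounds and Section 5 an application to confidence intervals. Auxiliary results and proofs are in Appendices A and B. Throughout, $d_K(U,U')=\sup_z|\mathbb P(U\le z)-\mathbb P(U'\le z)|$, with componentwise inequalities. We write $B(x,r)$ for the open Euclidean ball and $\Phi$ for the standard Gaussian distribution function. The constants $c,C>0$ do not depend on $n$.

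## 2. Nonparametric extremal quantile regression

### 2.1. Framework

Fix $x$. Let $F(\cdot|x)$, $\overline F(\cdot|x)$ and $q(\cdot|x)$ be the conditional distribution, survival and quantile functions of $Y$. With $K_t=K((x-X_t)/h_n)$, set
$$\widehat F_n(y|x)=\frac{\sum_{t=1}^nK_t\mathbb 1\{Y_t\le y\}}{\sum_{t=1}^nK_t},\qquad \widehat q_n(\tau|x)=\inf\{y:\widehat F_n(y|x)\ge\tau\}.$$
Estimators are set to $0$ if all $K_t$ vanish. Write $u_n=q(\tau_n|x)$ and $L_n=\log(1/v_n)$. Let $\mathcal F_s^t$ be generated by the observations with indices in $[s,t]$, and let
$$\alpha(j)=\sup\{|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|: s\ge1,\ E\in\mathcal F_1^s,\ E'\in\mathcal F_{s+j}^\infty\}.$$
The following *basic conditions* are taken from, or implied by, the hypotheses of [6, Theorem 2.1].

**Condition $\mathcal M_1$.** The sequence $((X_t,Y_t))_{t\ge1}$ is stationary and $\alpha$-mixing, and $\overline F(\cdot|x)$ is regularly varying with index $-1/\gamma$, where $\gamma=\gamma(x)>0$.

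**Condition $\mathcal K$.** $K$ is a bounded density that vanishes outside the closed unit ball.

**Condition $\mathcal L_g$.** $X$ has a density $g$ with $g(x)>0$ and $g(x+w)=g(x)+O(\|w\|)$ as $w\to0$.

**Condition $\mathcal L_\omega$.** $\log(\overline F(y|x+w)/\overline F(y|x))=O(\|w\|\log y)$, uniformly in small $w$ and large $y$.

**Condition $\mathcal B_p$.** Let $\pi_j(r)=\mathbb P(X_1\in B(x,r),X_{1+j}\in B(x,r))$. For some $t_0\ge1$, as $r\to0$, $\pi_j(r)=o(r^p)$ for $1\le j<t_0$ and $\sup_{j\ge t_0}\pi_j(r)=O(r^{2p})$.

**Condition $\mathcal B_\Omega$.** Uniformly in $j\ge1$, in $x',x''$ near $x$ and in large $y,y'$,
$$\mathbb P(Y_1>y,Y_{1+j}>y'\mid X_1=x',X_{1+j}=x'')\le C\big(\overline F(y|x')\overline F(y'|x'')\big)^{1/2}.$$

**Condition $\mathcal S$.** $v_n\to0$, $h_nL_n\to0$ and $k_n\to\infty$.

Two further conditions serve only to make the bias explicit.

**Condition $\mathcal V$.** $F(\cdot|x)$ is continuously differentiable near infinity, and $yF'(y|x)/\overline F(y|x)\to1/\gamma$ as $y\to\infty$.

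**Condition $\mathcal D$.** $K$ is symmetric. For a vector $\nabla_g$ and a bounded function $\nabla_F$, uniformly in small $w$ and large $y$,
$$g(x+w)=g(x)+w^\top\nabla_g+O(\|w\|^2),\qquad \log\frac{\overline F(y|x+w)}{\overline F(y|x)}=\big(w^\top\nabla_F(y)+O(\|w\|^2)\big)\log y.$$

We put $\beta_n=(h_nL_n)^2$ if $\mathcal D$ holds, and $\beta_n=h_nL_n$ otherwise.

The short-lag term is $\epsilon_n=h_n^{-p}\sum_{1\le j<t_0}\pi_j(h_n)$. It tends to $0$, and it vanishes if $t_0=1$. For fixed $\eta,\vartheta\in(0,1]$, and with minima over integers $m\ge1$, we measure dependence by
$$\begin{aligned}D_n(0)&=\epsilon_n+\min_m\Big\{mh_n^p+\frac{n\alpha(m)}m\Big\},\\ D_n(\vartheta)&=\min\bigg(D_n(0),\ \epsilon_n+h_n^p\min_m\Big\{m+\sum_{j>m}\Big(\frac jm\Big)^{\eta}\Big(\frac{\alpha(j)}{h_n^{2p}v_n}\Big)^{\vartheta}\Big\}\bigg).\end{aligned}\tag{2}$$
For data mixing at rate $a$, $\vartheta\in[0,1]$ and $\eta$ small enough,
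$$\min(1,D_n(\vartheta))=O(\epsilon_n+R_n(a))\qquad\text{if } a\le2\text{ or }\vartheta>1/a.\tag{3}$$
Indeed, $m=\lceil(n/h_n^p)^{1/(a+2)}\rceil$ in $D_n(0)$ gives the second entry of (1). If $a\vartheta>1+\eta$, then $m=\lceil(h_n^{2p}v_n)^{-1/a}\rceil$ makes the series in (2) $O(m)$, which gives the first entry. For $a\le2$ that entry is irrelevant, since $h_n^p(h_n^{2p}v_n)^{-1/a}\ge1$. For $a=\infty$, take $m=\lceil C\log(1/(h_nv_n))\rceil$.

### 2.2. Intermediate quantile estimation

Fix distinct $c_1,\dots,c_J>0$ and let $1-\tau_{n,j}=c_{n,j}v_n$, with $c_{n,j}\to c_j$. Define
$$T_{n,j}=\sqrt{k_n}\Big(\frac{\widehat q_n(\tau_{n,j}|x)}{q(\tau_{n,j}|x)}-1\Big),\qquad V_{jl}=\frac{\int K^2}{g(x)}\,\frac{\gamma^2}{\max(c_j,c_l)}.$$
A star denotes the same statistic computed from $n$ independent copies of $(X,Y)$. With $s_0=\frac14\min(1,c_1^{-\gamma},\dots,c_J^{-\gamma})$, let
$$A_n=\sup_{y\ge s_0u_n}\Big|\frac{yF'(y|x)}{\overline F(y|x)}-\frac1\gamma\Big|,\qquad b_n=v_n+A_n+\sqrt{k_n}\,\beta_n.$$

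**Theorem 2.1.** *Assume the basic conditions and let $T_n=(T_{n,j})_{1\le j\le J}$.*

*(i) One has $d_K(T_n,T_n^*)=O(k_n^{-1/2}+D_n(1))$.*

*(ii) If also $\mathcal V$ holds and $c_{n,j}=c_j$, then $d_K(T_n,\mathcal N(0,V))=O(k_n^{-1/2}+D_n(1)+b_n)$.*

*If the data mix at rate $a\in(0,\infty]$, then $D_n(1)$ can be replaced by $\epsilon_n+R_n(a)$.*

**Corollary 2.2.** *In the $\alpha$-mixing statements of [6, Theorem 2.1], the summability of $j^{\eta}\alpha(j)$ and all conditions on the block lengths $l_n,r_n$ can be replaced by $D_n(1)\to0$. The original hypotheses imply $D_n(0)\to0$, and hence $D_n(1)\to0$.*

As an illustration, take $p=t_0=1$, $h_n=n^{-1/2}$, $v_n=n^{-1/6}$ and $A_n=O(v_n)$. The block conditions of [6] imply $r_n=o(\sqrt{k_n})$ and $n\alpha(r_n)/r_n\to0$. When $\alpha(j)\asymp j^{-a}$, they therefore require $a>5$. Theorem 2.1 and Section 4 give the following worst-case behavior.

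| Mixing rate | Distance to the Gaussian limit |
|---|---|
| $a\le1$ | need not tend to $0$ |
| $1<a<5/2$ | $n^{-(a-1)/(2a+4)}$ |
| $a\ge5/2$ | $n^{-1/6}=k_n^{-1/2}$ |

## 3. Nonparametric extremal expectile regression

### 3.1. Framework

The conditional expectile $e(\tau|x)$ is the root in $y$ of $\mathbb E[\tau(Y-y)_+-(1-\tau)(Y-y)_-\mid X=x]$. Its estimator $\widehat e_n(\tau|x)$ is the root of $\sum_tK_t[\tau(Y_t-y)_+-(1-\tau)(Y_t-y)_-]$. We use three moment conditions.

**Condition $\mathcal H_\delta$.** $\gamma<1/(2+\delta)$, and $\mathbb E(Y_-^{2+\delta}|X=\cdot)$ is bounded near $x$.

**Condition $\mathcal B_{m,\delta}$.** $\mathbb E(|Y_1|^{2+\delta}+|Y_{1+j}|^{2+\delta}\mid X_1=x',X_{1+j}=x'')$ is bounded over $j\ge1$ and $x',x''$ near $x$.

**Condition $\mathcal L_m$.** $\mathbb E(Y|X=\cdot)$ is Lipschitz continuous at $x$.

Conditions $\mathcal H_\delta$, $\mathcal B_{m,0}$ and $\mathcal L_m$ hold under the hypotheses of [6, Theorem 3.1]. When expectiles are involved, $\mathcal D$ is understood to require also that $\mathbb E(Y|X=\cdot)$ has an expansion of the same form as $g$.

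### 3.2. Intermediate expectile estimation

Let $T_{n,0}=\sqrt{k_n}(\widehat e_n(\tau_n|x)/e(\tau_n|x)-1)$ and $c_0=1/\gamma-1$. Put $\Psi_0(s)=\gamma c_0^\gamma(s-c_0^{-\gamma})_+$, and $\Psi_j(s)=(\gamma/c_j)\mathbb 1\{s>c_j^{-\gamma}\}$ for $j\ge1$. The matrix $V$ extends to $0\le j,l\le J$ as
$$V_{jl}=\frac{\int K^2}{g(x)}\int_0^\infty\Psi_j(s)\Psi_l(s)\,\gamma^{-1}s^{-1/\gamma-1}\,ds.$$

**Theorem 3.1.** *Assume the basic conditions, $\mathcal B_{m,0}$, and $\mathcal H_\delta$ for some $\delta>0$. Let $\delta_1=\min(\delta,1)$, $J\ge0$ and $T_n=(T_{n,j})_{0\le j\le J}$. Take $\vartheta=0$ or, if $\mathcal B_{m,\delta}$ holds, any $\vartheta\in[0,\delta/(2+\delta))$.*

*(i) One has $d_K(T_n,T_n^*)=O(k_n^{-\delta_1/2}+D_n(\vartheta))$.*

*(ii) If also $\mathcal V$ and $\mathcal L_m$ hold and $c_{n,j}=c_j$, then*
$$d_K(T_n,\mathcal N(0,V))=O\big(k_n^{-\delta_1/2}+D_n(\vartheta)+b_n+1/u_n\big).$$

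*For data mixing at rate $a$, $D_n(\vartheta)$ can be replaced by $\epsilon_n+R_n(a)$ if $a\le2$, or if $a>1+2/\delta$ and $\mathcal B_{m,\delta}$ holds.*

**Corollary 3.2.** *In the $\alpha$-mixing statements of [6, Theorem 3.1], the summability of $j^\eta\alpha(j)^{\delta/(2+\delta)}$ and all conditions on $l_n,r_n$ can be replaced by $D_n(0)\to0$, which the original hypotheses imply.*

In particular, $nh_n^{p(a+1)}\to0$ suffices. This requirement does not become stronger as $\gamma$ approaches $1/2$. We do not address the variants in [6] that drop some of the conditions $\mathcal B$ under $\rho$- or $\psi$-mixing.

## 4. Regression models attaining the bounds

**Theorem 4.1.** *Let $a\in(0,\infty]$. Fix a kernel, a law for $(X,Y)$ and sequences $h_n,\tau_n$ satisfying $\mathcal K$, $\mathcal L_g$, $\mathcal L_\omega$, $\mathcal V$, $\mathcal S$ and $b_n\to0$. Let $T_n$ be one of the following:*

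- *the quantile statistic at the single level $\tau_n$, in which case $\delta_1=1$;*
- *the expectile statistic $T_{n,0}$, in which case $\mathcal H_\delta$ and $\mathcal L_m$ are also assumed.*

*Then every infinite set of integers contains a sequence $n_i\to\infty$ for which the following holds. There is a stationary sequence with the given marginal law that mixes at rate $a$ and satisfies $\mathcal B_p$ with $t_0=1$, $\mathcal B_\Omega$ and, in the expectile case, $\mathcal B_{m,\delta}$. For every $z>0$ there are $c,C>0$ such that, for $n=n_i$ and $i$ large,*
$$\mathbb P(-z<T_n^*\le z)-\mathbb P(-z<T_n\le z)\ \ge\ c\min(1,R_n(a))-Ck_n^{-\delta_1/2}.\tag{4}$$

**Corollary 4.2.** *Work in the setting of Theorem 4.1.*

*(i) In the quantile case, consider all stationary sequences with the given marginal law that mix at rate $a$ and satisfy $\mathcal B_p$ and $\mathcal B_\Omega$. Then $T_n\to\mathcal N(0,V)$ in distribution for all of them if and only if $R_n(a)\to0$. The same holds in the expectile case, with $\mathcal B_{m,\delta}$ added, if $a\le2$ or $a>1+2/\delta$.*

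*(ii) In the quantile case, some such sequence with $t_0=1$ satisfies*
$$d_K(T_n,\mathcal N(0,V))\ge c\big(k_n^{-1/2}+\min(1,R_n(a))\big)\quad\text{for infinitely many }n,$$
*possibly after replacing the response $Y$ by $Y|Y|$. This replacement doubles $\gamma$ and preserves all the assumptions.*

The construction explains the two entries in (1). Local exceedances arrive in rare bursts of length $M\approx R_n(a)/h_n^p$. When $M\le\sqrt{k_n}$, the worst bursts consist entirely of exceedances, which gives the first entry. When $M>\sqrt{k_n}$, about $\sqrt{k_n}$ exceedances already move the estimator by one standard deviation. The worst bursts are then sparse, which gives the second entry.

We do not claim that $b_n$, or $k_n^{-\delta_1/2}$ for expectiles, is optimal. For expectiles with $2<a\le1+2/\delta$, the dependence terms are shown to match only when the second entry of (1) is the smaller one.

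## 5. Pointwise confidence intervals

Inverting a score test, as in [20, 21], gives an interval that requires no estimate of $\gamma$:
$$\widehat I_n=\Big\{y:\ \Big|\sum_{t=1}^nK_t(\mathbb 1\{Y_t>y\}-v_n)\Big|\le z\Big(v_n\sum_{t=1}^nK_t^2\Big)^{1/2}\Big\},\qquad z>0.$$

**Proposition 5.1.** *If the basic conditions hold and $F(\cdot|x)$ is continuous, then*
$$\mathbb P\big(q(\tau_n|x)\in\widehat I_n\big)=2\Phi(z)-1+O\big(k_n^{-1/2}+D_n(1)+v_n+\sqrt{k_n}\,\beta_n\big).$$

## Appendix A: Auxiliary results

### A.1. Normal approximation of mixing sums

We use the following form of the Berry–Esseen theorem [16]. If $B_i$ are independent centered vectors in $\mathbb R^d$ whose sum has identity covariance, then $d_K(\sum_iB_i,\mathcal N(0,I))\le C_d\sum_i\mathbb E\|B_i\|^3$. For $d=1$, the exponent $3$ may be replaced by any $2+\delta_1\in(2,3]$ [15, Chapter 5].

Covariances of complex variables are taken to be bilinear. If $U$ is $\mathcal F_1^s$-measurable and $U'$ is $\mathcal F_{s+j}^\infty$-measurable, the standard mixing inequality gives $|\mathrm{Cov}(U,U')|\le16\alpha(j)\|U\|_\infty\|U'\|_\infty$.

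In this subsection $n$ is fixed, and $\xi_t=\xi(X_t,Y_t)\in\mathbb R^d$ is centered and square integrable. Put $S_r=\xi_1+\dots+\xi_r$ and $\phi_r(\omega)=\mathbb Ee^{i\omega^\top S_r}$. Let $\kappa_j$ be the supremum of $|\mathrm{Cov}(U,U')|$ over $s\ge1$ and over $U,U'$ measurable as above, with $|U|\le\|\xi_s\|$ and $|U'|\le\|\xi_{s+j}\|$.

**Condition $\mathcal C(m,\Delta)$.** One has $n\sum_{j\le r}\kappa_j\le\Delta\max(1,r/m)$ for all $r\ge1$, and at least one of
$$\text{(A)}\quad n\alpha(m)/m\le\Delta,\qquad\qquad\text{(B)}\quad n\sum_{j>m}(j/m)^\eta\kappa_j\le\Delta.$$

**Lemma A.1.** *Under $\mathcal C(m,\Delta)$, for all $r\ge1$, $r'\ge m$ and $\omega\in\mathbb R^d$,*
$$|\phi_r(\omega)-\phi_1(\omega)^r|\le C\frac rn\Delta(\|\omega\|+\|\omega\|^2),\tag{5}$$
$$|\phi_{r+r'}(\omega)-\phi_r(\omega)\phi_{r'}(\omega)|\le C\frac{r'}n\Big(\frac m{r'}\Big)^\eta\Delta\max(1,\|\omega\|^2).\tag{6}$$

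*Proof.* For any $r,r'\ge1$, let $\Gamma(r,r')=\phi_{r+r'}-\phi_r\phi_{r'}$. For $1\le s\le r<t\le r+r'$, put
$$U_s=e^{i\omega^\top S_{s-1}}(e^{i\omega^\top\xi_s}-1),\qquad U'_t=(e^{i\omega^\top\xi_t}-1)e^{i\omega^\top(S_{r+r'}-S_t)}.$$
Both families telescope, so $\Gamma(r,r')=\mathrm{Cov}(\sum_sU_s,\sum_tU'_t)$. Since $|\mathrm{Cov}(U_s,U_t')|\le\|\omega\|^2\kappa_{t-s}$,
$$|\Gamma(r,r')|\le\|\omega\|^2\sum_{j<r+r'}\min(j,r')\kappa_j.\tag{7}$$
Sums of consecutive $U_s$, or of consecutive $U_t'$, are bounded by $2$. Apply the mixing inequality to the group $s\le r-l$, and then to the group $t>r+l$. This gives, for any $l\ge1$,
$$|\Gamma(r,r')|\le\|\omega\|^2\,l\sum_{j<2l}\kappa_j+C\alpha(l).\tag{8}$$

Suppose (B) holds. Then (5) follows from $|\phi_r-\phi_1^r|\le\sum_{s<r}|\Gamma(s,1)|$ and (7). The bound (6) follows from (7) and $\min(j,r')\le r'(j/r')^\eta$.

Suppose (A) holds. For $l\ge m$, (8) is at most $C(\Delta/n)(\|\omega\|^2l^2/m+m)$. Taking $l=m$ gives (6). For (5), cut $\{1,\dots,r\}$ into pieces of length $l$, the last possibly shorter. There are at most $r/l$ cuts. Using (8) at each cut and (7) inside each piece, we get
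$$|\phi_r-\phi_1^r|\le C\frac rn\Delta\Big(\|\omega\|^2\frac lm+\frac ml\Big).$$
For $\omega\ne0$, choose $l=\lceil m/\min(1,\|\omega\|)\rceil$. ∎

**Proposition A.2.** *Assume $\mathcal C(m,\Delta)$, $m\le n\Delta^3$ and $n\mathbb E[\|\xi_1\|^2\min(1,\|\xi_1\|)]\le\Delta$. Assume also that the eigenvalues of $\Sigma=n\mathrm{Var}(\xi_1)$ lie in $[1/C_0,C_0]$. Then $d_K(S_n,\mathcal N(0,\Sigma))\le C\Delta$, where $C$ depends only on $d,\eta,C_0$.*

*Proof.* We may assume that $\Delta$ is small. Let $N=\lceil\Delta^{-2}\rceil$ and write $n=r_1+\dots+r_N$, where the $r_i$ differ by at most one. Then $r_i/n\asymp1/N$ and $m/r_i\le4\Delta$. Let $B_1,\dots,B_N$ be independent, with $B_i$ distributed as $S_{r_i}$. Put $S^\circ=\sum_iB_i$ and let $Z\sim\mathcal N(0,\Sigma)$.

*Step 1: $d_K(S^\circ,Z)\le C\Delta$.* Let $\chi:\mathbb R^d\to[0,1]$ be smooth, with $\chi(y)=1$ for $\|y\|\le1$ and $\chi(y)=0$ for $\|y\|\ge2$. Let $f$ be any of the functions
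$$1-\chi(2y),\qquad y_j\chi(y),\qquad y_jy_l\chi^2(y),\qquad\|y\|^3\chi^3(y).$$
Then $f(y)=\int(e^{i\omega^\top y}-1)w_f(\omega)\,d\omega$, with $|w_f(\omega)|\le C(1+\|\omega\|)^{-d-3}$. For the first three functions this follows from smoothness. The last one equals $\sum_{j\ge0}2^{-3j}f_0(2^jy)$, where $f_0(y)=\|y\|^3(\chi^3(y)-\chi^3(2y))$ is smooth and compactly supported. Its Fourier transform $\sum_j2^{-j(d+3)}\widehat{f_0}(2^{-j}\omega)$ therefore has the stated decay.

Next, $|\phi_1^r-1-r(\phi_1-1)|\le\min(2w,w^2)$, where $w=r|\phi_1-1|\le Cr\|\omega\|^2/n$. Combining this with (5),
$$|\mathbb Ef(B_i)-r_i\mathbb Ef(\xi_1)|\le\frac{C\Delta}N+C\int\min\Big(\frac{\|\omega\|^2}N,\frac{\|\omega\|^4}{N^2}\Big)\frac{d\omega}{(1+\|\omega\|)^{d+3}}\le\frac{C\Delta}N,$$
because the integral is $O(N^{-3/2})$.

By the moment assumption and $\mathbb E\xi_1=0$, the four values of $n\mathbb Ef(\xi_1)$ are $O(\Delta)$, $O(\Delta)$, $\Sigma_{jl}+O(\Delta)$ and $O(\Delta)$. Hence $\widetilde B_i=B_i\chi(B_i)$ satisfies
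$$\sum_i\Big(\mathbb P(\widetilde B_i\ne B_i)+\|\mathbb E\widetilde B_i\|+\mathbb E\|\widetilde B_i\|^3\Big)\le C\Delta,\qquad\sum_i\mathrm{Var}(\widetilde B_i)=\Sigma+O(\Delta).$$
Apply the Berry–Esseen theorem to the $\widetilde B_i$. Changing the mean and covariance of a nondegenerate Gaussian law by $O(\Delta)$ changes it by $O(\Delta)$ in total variation, so the claim follows.

*Step 2: decoupling the blocks.* Let $c_*=1/(4C_0)$ and $1\le\|\omega\|\le c_*/\Delta$. Taylor's formula gives
$$|\phi_1(\omega)-1+\omega^\top\Sigma\omega/(2n)|\le\|\omega\|^3\Delta/n,$$
so that $|\phi_1(\omega)|\le\exp(-\|\omega\|^2/(4C_0n))$. Since $\|\omega\|^2\le N$ and $\Delta$ is small, (5) yields $|\phi_{r_i}(\omega)|\le1-c\|\omega\|^2/N$. Now
$$\phi_n-\prod_{i=1}^N\phi_{r_i}=\sum_{i=2}^N\Gamma(r_1+\dots+r_{i-1},r_i)\prod_{l>i}\phi_{r_l}.$$
By (6), each $|\Gamma|$ is at most $C\Delta^{1+\eta}\max(1,\|\omega\|^2)/N$. The moduli of the products sum to at most $CN/\max(1,\|\omega\|^2)$, a bound that is trivial for $\|\omega\|\le1$. Therefore
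$$|\phi_n(\omega)-\mathbb Ee^{i\omega^\top S^\circ}|\le C\Delta^{1+\eta}\qquad\text{for }\|\omega\|\le c_*/\Delta.\tag{9}$$

*Step 3: smoothing.* Let $H$ be an independent integrable vector whose characteristic function vanishes for $\|\omega\|>c_*$. The indicator of a box $Q\subset[-1/\Delta,1/\Delta]^d$ has Fourier transform bounded by $\prod_j\min(2/\Delta,2/|\omega_j|)$. By Fourier inversion and (9),
$$|\mathbb P(S_n+\Delta H\in Q)-\mathbb P(S^\circ+\Delta H\in Q)|\le C\Delta^{1+\eta}\log^d(1/\Delta)\le C\Delta.$$
By Step 1, $S^\circ$ may be replaced by $Z$ in the resulting $O(\Delta)$ bound. The vector $Z+\Delta H$ leaves $[-1/\Delta,1/\Delta]^d$ with probability $O(\Delta)$, and hence so does $S_n+\Delta H$. Writing $\Xi(z)=\mathbb P(S_n\le z)-\mathbb P(Z\le z)$, we obtain $\sup_z|\mathbb E\,\Xi(z-\Delta H)|\le C\Delta$.

Choose $C_1$ with $\mathbb P(\|H\|\le C_1)\ge3/4$. For $z'\ge z$ we have $\Xi(z')\ge\Xi(z)-C\|z'-z\|$. So if $\Xi(z)\ge0$,
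$$C\Delta\ge\mathbb E\,\Xi(z+C_1\Delta\mathbf 1_d-\Delta H)\ge\tfrac34\Xi(z)-C\Delta-\tfrac14\sup|\Xi|.$$
The opposite shift handles $\Xi(z)<0$. Taking the supremum over $z$ gives $\sup|\Xi|\le C\Delta$. ∎

### A.2. The estimating equations

We now drop the index $n$ where convenient and take $n$ large. The *quantile case* is that of Theorem 2.1, with $\delta_1=\vartheta=1$. The *expectile case* is that of Theorem 3.1. Fix $\gamma'>\gamma$, with $\gamma'<1/(2+\delta)$ in the expectile case, and let $B=B(x,h)$.

Regular variation gives $\log u=O(L)$ and $\overline F(u|x)\sim v$. By Potter's bounds [4, Proposition B.1.9], $\mathcal L_\omega$ and $\mathcal S$, uniformly in $x'\in B$ and $s\ge s_0$,
$$\overline F(su|x')/v=s^{-1/\gamma}+o(s^{-1/\gamma'}).\tag{10}$$
We also have, uniformly in $s\ge s_0$,
$$\int K(w)g(x-hw)\overline F(su|x-hw)\,dw=g(x)\overline F(su|x)+O(v\beta s^{-1/\gamma'}).\tag{11}$$
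Indeed, $\overline F(y|x-hw)/\overline F(y|x)=1+O(hy^{Ch}\log y)$. Under $\mathcal D$ this ratio is $1-hw^\top\nabla_F(y)\log y+O(h^2y^{Ch}\log^2y)$, and the terms linear in $w$ integrate to zero. In the expectile case, $\mathcal H_\delta$ and $\mathcal L_\omega$ also show that $\mathbb E(|Y|^{2+\delta}|X=\cdot)$ is bounded near $x$.

Let $\theta_j=q(\tau_{n,j}|x)$ for $j\ge1$, and $\theta_0=e(\tau_n|x)$. Then $\theta_j/u\to c_j^{-\gamma}$; for $j=0$ see [1, Proposition 2.3], and note that $c_0^{-\gamma}\in(2/3,1)$. Fix a small $\iota\in(0,1/2]$, and call $\{z:\max_j|z_j|\le\iota\sqrt k\}$ the *window*. For $z$ in the window, put $y_j=\theta_j(1+z_j/\sqrt k)$, so that $y_j\ge s_0u$. Define
$$\psi_j(Y)=\frac\gamma{c_j}\big(\mathbb 1\{Y>y_j\}-c_{n,j}v\big)\quad(j\ge1),\qquad\psi_0(Y)=\frac\gamma{\theta_0}\big((1-2v)(Y-y_0)_++v(Y-y_0)\big),$$
$$\zeta_t=\frac{K_t\,\psi(Y_t)}{g(x)},\qquad\xi_t=\frac{\zeta_t-\mathbb E\zeta_t}{\sqrt k},\qquad\mu(z)=\frac{n\,\mathbb E\zeta_1}{\sqrt k},\qquad\Sigma(z)=n\mathrm{Var}(\xi_1).$$
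The estimating equations are monotone in $y_j$, so
$$\{T_n\le z\}=\Big\{\sum_{t=1}^n\zeta_t\le0\Big\}=\{S_n\le-\mu(z)\}.\tag{12}$$

**Lemma A.3.** *The following hold uniformly over the window.*

*(i) The eigenvalues of $\Sigma(z)$ are bounded away from $0$ and $\infty$. If $z_j=\pm\iota\sqrt k$, then $\mp\mu_j(z)\ge c\sqrt k$.*

*(ii) Make the assumptions of part (ii) of the relevant theorem. Let $A'=A_n+v$, with $1/u$ added in the expectile case. Then*
$$\mu_j(z)=-z_j+O\Big(A'|z_j|+\frac{z_j^2}{\sqrt k}+\sqrt k\beta\Big),\qquad\Sigma_{jl}(z)=V_{jl}+O\Big(A'+hL+\frac{|z_j|+|z_l|}{\sqrt k}\Big).$$

*Proof.* (i) Put $t_j=1+z_j/\sqrt k$. By (10),
$$\mu_j/\sqrt k=\gamma(t_j^{-1/\gamma}-1)+o(1)\quad(j\ge1),\qquad\mu_0/\sqrt k=\gamma t_0(t_0^{-1/\gamma}-1)+o(1),$$
where, in this proof only, $t_0$ stands for $1+z_0/\sqrt k$. This proves the claim about $\mu$.

The terms of $\psi$ that carry a factor $v$, and the centering, contribute $O(v)$ to $\Sigma(z)$. The remaining products are nondecreasing functions of $Y/u$, of at most quadratic growth, that vanish below $s_0$. Integrate by parts and use (10). Up to $o(1)$, $\Sigma(z)$ is the matrix $V$ with each threshold $c_j^{-\gamma}$ in $\Psi_j$ moved to $t_jc_j^{-\gamma}$. Its $(j,l)$ entry is Lipschitz in $(t_j,t_l)$. Finally, $V$ is positive definite because the $\Psi_j$ are linearly independent: the indicators jump at distinct points, and $\Psi_0$ is continuous. It remains to take $\iota$ small.

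(ii) Under $\mathcal V$, $\overline F(su|x)=vs^{-1/\gamma}\exp(O(A_n|\log s|))$ for $s\ge s_0$. The remainder in (10) is therefore $O((A_n+hL)s^{-1/\gamma'})$, and $\theta_j/u=c_j^{-\gamma}+O(A')$. For $j=0$, the last relation follows on dividing
$$(1-2v)\int_{\theta_0}^\infty\overline F(y|x)\,dy=v\big(\theta_0-\mathbb E(Y|X=x)\big)$$
by $vu$. The argument of (i) now gives the expansion of $\Sigma(z)$.

As a function of $y_j$, $\mathbb E(\psi_j(Y)|X=x)$ vanishes at $\theta_j$. Its derivative is $-(\gamma/c_j)F'(y_j|x)$ for $j\ge1$, and $-(\gamma/\theta_0)((1-2v)\overline F(y_0|x)+v)$ for $j=0$. Both equal $-(v/\theta_j)(1+O(A'+|y_j/\theta_j-1|))$. Next, use (11) and its analogs for the functions $1$ and $\mathbb E(Y|X=\cdot)$, whose remainders are $O(\beta)$. They give $h^{-p}\mathbb E\zeta_{1,j}=\mathbb E(\psi_j(Y)|X=x)+O(v\beta)$. Multiplying by $\sqrt k/v$ gives the expansion of $\mu_j$. ∎

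**Lemma A.4.** *Uniformly over the window,*
$$n\mathbb E\|\xi_1\|^{2+\delta_1}\le Ck^{-\delta_1/2},\qquad n\kappa_j\le C\big(h^{-p}\pi_j(h)+h^p\big)\quad(j\ge1).$$
*If $\vartheta>0$, then also $n\kappa_j\le Ch^p(\alpha(j)/(h^{2p}v))^\vartheta$ for $j\ge t_0$.*

*Proof.* Let $(\sigma_0,\sigma_1,\sigma_2)=(h^pv,1,v)$. In the quantile case put
$$W_{t,0}=1,\qquad W_{t,1}=\mathbb 1\{X_t\in B,\,Y_t>s_0u\},\qquad W_{t,2}=\mathbb 1\{X_t\in B\}.$$
In the expectile case, multiply $W_{t,1}$ by $Y_t/(s_0u)$ and $W_{t,2}$ by $1+|Y_t|$. These variables take values in $\{0\}\cup[1,\infty)$. By (10) and the bound on conditional moments, $\sigma_i\mathbb EW_{t,i}^r\le Ch^pv$ for $r\ge1$, with $r\le2+\delta$ in the expectile case. Hence
$$\sqrt k\,\|\xi_t\|\le C\sum_{i=0}^2\sigma_iW_{t,i}.\tag{13}$$
The moment bound follows, since $n/k=1/(h^pv)$.

Let $r=1$ or, under $\mathcal B_{m,\delta}$, $r=1+\delta/2$. Put
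$$P_{il}=\mathbb E[(W_{1,i}W_{1+j,l})^r]+\mathbb E[W_{1,i}^r]\,\mathbb E[W_{1,l}^r].$$
We claim that
$$\sigma_i\sigma_lP_{il}\le Cv(\pi_j(h)+h^{2p}).\tag{14}$$
Only the joint moments with $i,l\ge1$ need an argument. Given two covariate values in $B$, conditions $\mathcal B_\Omega$ and (10) bound the probability of $\{Y_1>ss_0u,\,Y_{1+j}>s's_0u\}$ by $Cv(ss')^{-1/(2\gamma')}$, for $s,s'\ge1$. This settles $i=l=1$, as $r<1/(2\gamma')$ in the expectile case. The other joint moments are $O(\pi_j(h))$, by boundedness or by $\mathcal B_{m,2r-2}$, and they carry the factor $\sigma_2=v$.

The first bound on $\kappa_j$ follows from (13) and (14) with $r=1$. In the quantile case, the second is the mixing inequality $k\kappa_j\le C\alpha(j)$.

In the expectile case, take $r=1+\delta/2$. Split $U$ and $U'$ in proportion to the three terms of (13), and then into the positive and negative parts of their real and imaginary parts. After scaling, it suffices to treat $0\le U\le W_{s,i}$ and $0\le U'\le W_{s+j,l}$. Hoeffding's covariance identity and Markov's inequality give
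$$|\mathrm{Cov}(U,U')|\le\int_0^\infty\!\!\int_0^\infty\min\Big(\alpha(j),\frac{P_{il}}{\max(1,y)^r\max(1,y')^r}\Big)\,dy\,dy'\le C\alpha(j)^\vartheta P_{il}^{1-\vartheta},$$
because $r(1-\vartheta)>1$. Since $\sigma_i\sigma_l\le1$, (14) yields $k\kappa_j\le C\alpha(j)^\vartheta(h^{2p}v)^{1-\vartheta}$ for $j\ge t_0$. ∎

## Appendix B: Proofs of the main results

### B.1. Upper bounds

*Proof of Theorems 2.1 and 3.1.* Let $m$ attain $D_n(\vartheta)$ in (2), and put $\Delta=C(k^{-\delta_1/2}+D_n(\vartheta))$ with $C$ large. Lemma A.4 gives $n\sum_{j\le r}\kappa_j=O(\epsilon_n+rh^p)$. Alternative (A) holds if $D_n(\vartheta)=D_n(0)$. Otherwise (B) holds by Lemma A.4, the lags $j<t_0$ contributing $O(\epsilon_n+h^p)$. Thus $\mathcal C(m,\Delta)$ holds. Moreover $n\Delta^3\ge nk^{-1}mh^p\ge m$. By Proposition A.2, Lemma A.3(i) and (12), uniformly over the window,
$$\mathbb P(T_n\le z)=\Phi_{\Sigma(z)}(-\mu(z))+O(\Delta),\tag{15}$$
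where $\Phi_\Sigma$ is the distribution function of $\mathcal N(0,\Sigma)$. The same formula holds for $T_n^*$, with the same $\mu$, $\Sigma$ and $\Delta$.

Apply (15) to single coordinates at $z_j=\pm\iota\sqrt k$. By Lemma A.3(i),
$$\mathbb P(T_{n,j}\le-\iota\sqrt k)+\mathbb P(T_{n,j}>\iota\sqrt k)=O(\Delta).$$
The same bound holds for $T_n^*$ and for $\mathcal N(0,V)$. Projecting $z$ onto the window therefore changes each of the three distribution functions by $O(\Delta)$. This proves (i).

For (ii) we may assume $\sqrt k\beta\le1$. Join $(-\mu(z),\Sigma(z))$ to $(z,V)$ by a segment. For $\iota$ small, Lemma A.3(ii) shows that each point $(w,\Sigma)$ of this segment satisfies $|w_j|\ge|z_j|/2-C$. Along the segment,
$$\frac{\partial\Phi_\Sigma}{\partial\Sigma_{jl}}=\frac12\partial_j\partial_l\Phi_\Sigma,\qquad|\partial_j\Phi_\Sigma(w)|\le Ce^{-cw_j^2},\qquad|\partial_j\partial_l\Phi_\Sigma(w)|\le Ce^{-c(w_j^2+w_l^2)}.$$
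The Gaussian factors absorb the powers of $z_j$ and $z_l$ in Lemma A.3(ii). Hence
$$|\Phi_{\Sigma(z)}(-\mu(z))-\Phi_V(z)|\le C(k^{-1/2}+A'+\sqrt k\beta+hL).$$
Since $hL\le k^{-1/2}+\sqrt k\beta$, part (ii) follows. The statements about mixing at rate $a$ follow from (3). ∎

*Proof of Corollaries 2.2 and 3.2.* The theorems of [6] apply to independent data without block conditions, through their $\psi$-mixing clause. They give the limit of $T_n^*$, and their bandwidth assumptions imply $\mathcal S$. Part (i) of our theorems transfers this limit to $T_n$.

Under the original hypotheses, $n\alpha(l_n)/r_n\to0$ with $l_n=o(r_n)$. In addition, $r_nh^p\to0$ is either assumed or follows from $r_n=o(\sqrt k)$ and $kh^2L^2\to0$. Taking $m=\lceil r_n\rceil$ shows that $D_n(0)\to0$. ∎

*Proof of Proposition 5.1.* Let $\sigma^2=g(x)\int K^2$ and
$$S=k^{-1/2}\sum_tK_t(\mathbb 1\{Y_t>u\}-v),\qquad Q=\frac vk\sum_tK_t^2.$$
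The coverage event is $\{|S|\le z\sqrt Q\}$. Since $\overline F(u|x)=v$, (11) gives $\mathbb ES=O(\sqrt k\beta)$. Under independence, the variance of $S$ is $\sigma^2+O(v+hL)$. Proposition A.2, applied as above, gives $d_K(S,\mathcal N(0,\sigma^2))=O(\Delta+v+\sqrt k\beta)$.

The variables $\xi'_t=v(K_t^2-\mathbb EK_t^2)/\sqrt k$ satisfy (13), and hence $\mathcal C(m,\Delta)$. Also $n\mathrm{Var}(\xi_1')=O(v)$. By (5), the characteristic function $\phi$ of their sum satisfies $|1-\phi|\le C(\Delta+v)$ on $[-2,2]$. The truncation inequality gives
$$\mathbb P(|Q-\mathbb EQ|>k^{-1/2})\le\tfrac12\int_{-2}^2|1-\phi|\le C(\Delta+v).$$
As $\mathbb EQ=\sigma^2+O(h)$, the result follows. ∎

### B.2. Lower bounds

*Proof of Theorem 4.1.*

*Step 1: parameters.* Write $Y=q(1-U|X)$, with $U$ uniform and independent of $X$, and let $\nu$ be the law of $(X,U)$. For each large $n$, put
$$\mathcal I=(3^{-1/\gamma}v/2,\ 3^{-1/\gamma}v),\qquad E=B(x,h)\times\mathcal I.$$
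Then $\nu(E)\asymp h^pv$, and (10) shows that $2u<Y\le Cu$ on $E$. Define
$$M=\lceil h^{-p}\min(1,R_n(a))\rceil,\quad R=Mh^p,\quad\rho=\min(1,\sqrt k/M),\quad\lambda=\frac{h^{2p}v}{M\rho^2},\quad\bar w=\lambda M\rho.$$
We have $R\asymp\min(1,R_n(a))$, $M\rho\to\infty$, $M/n\to0$ and $\bar w/\nu(E)\asymp R/(M\rho)\to0$. By (1),
$$\lambda M=\max(h^{2p}v,\ h^pM^2/n)\le\begin{cases}CM^{-a},&a<\infty,\\ M^2e^{1-M},&a=\infty.\end{cases}\tag{16}$$

A subscript $i$ denotes the value at $n=n_i$. Put $n_0=M_0=1$ and $\Lambda_i=2+\sum_{1\le l<i}1/\nu(E_l)$. Choose the $n_i$ recursively in the prescribed set, so large that the $\mathcal I_i$ are disjoint and
$$M_i\ge2M_{i-1},\qquad\bar w_i\le2^{-i-3}\min(\nu(E_i),n_{i-1}^{-2}),\qquad\Lambda_i^2M_{i-1}v_i\le1/i.\tag{17}$$

*Step 2: the process.* For $i\ge1$ and $t\in\mathbb Z$, take independent Bernoulli variables $O_{i,t}$ and $O'_{i,t}$, with means $\lambda_i$ and $\rho_i$. Let
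$$G_{i,t}=O'_{i,t}\max_{0\le s<M_i}O_{i,t-s}.$$
Then $\mathbb EG_{i,t}\le\bar w_i$, and $\mathbb EG_{i,s}G_{i,t}\le h_i^{2p}v_i$ for $s\ne t$. Let the label $\ell_t$ be the largest $i$ with $G_{i,t}=1$, or $0$ if there is none. It is almost surely finite. Put
$$w_i=\mathbb P(\ell_t=i),\qquad f_i=\mathbb 1_{E_i}/\nu(E_i)\quad(i\ge1),\qquad f_0=\Big(1-\sum_{i\ge1}w_if_i\Big)\Big/w_0.$$
By (17), $\sum_{i\ge1}\bar w_if_i\le1/8$ and $w_0\ge7/8$, so $7/8\le f_0\le8/7$. Given the labels, draw the $(X_t,U_t)$ independently from $f_{\ell_t}\,d\nu$, using an auxiliary i.i.d. sequence. The resulting process is stationary with marginal law $\nu$.

Setting all $O_{i,s}$ with $s\le0$ to zero makes the observations at times $t\ge j$ independent of the original ones at times $t\le0$. It alters them with probability at most $\sum_{i:M_i>j}\lambda_iM_i$, so $\alpha(j)$ is at most twice this sum. By (16) and (17), the process mixes at rate $a$.

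Now sum over the values of $(\ell_1,\ell_{1+j})$, using the independence of the layers. The $\nu\otimes\nu$-density of two observations, at a point with uniform coordinates $(s,s')$, lies between
$$\tfrac34\big(\tfrac78\big)^2\qquad\text{and}\qquad\big(\tfrac87+\tfrac18\big)^2+C\sum_iv_i^{-1}\mathbb 1_{\mathcal I_i}(s)\mathbb 1_{\mathcal I_i}(s').$$
The $\mathcal I_i$ are disjoint, so the integral of this density over $s$, or over $s'$, is bounded. This proves $\mathcal B_p$ with $t_0=1$. It also shows that $U_1$ and $U_{1+j}$ each have a uniformly bounded conditional density given $(X_1,X_{1+j})$. Condition $\mathcal B_\Omega$ follows by the Cauchy–Schwarz inequality. In the expectile case, $\mathcal B_{m,\delta}$ follows from the local bound on $\mathbb E(|Y|^{2+\delta}|X=\cdot)$.

*Step 3: the bursts at $n=n_i$.* Repeat the construction using only the layers $1,\dots,i$. This preserves the marginal law. Each label changes with probability at most $\sum_{l>i}\bar w_l$, and $f_0$ changes by at most $C\sum_{l>i}\bar w_l$ in $L^1(\nu)$. By (17), the law of the sample changes by $O(1/n)$ in total variation. We may therefore work with the truncated process.

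Write $G_t=G_{i,t}$ and $H=k^{-1/2}\sum_{t=1}^n(G_t-\mathbb EG_t)$. For $1\le j\le M$,
$$\mathrm{Cov}(G_t,G_{t+j})=\rho^2\big((1-\lambda)^{M+j}-(1-\lambda)^{2M}\big)=\rho^2\lambda(M-j)(1+o(1)),$$
uniformly in $j$. The covariance vanishes for $j>M$. Since $n\lambda(M\rho)^2/k=R$ and $n\bar w/k=o(R)$, we get $\mathbb EH^2\sim R$.

The sums of $G_t$ over consecutive blocks of length $M$ are $1$-dependent. Each is bounded by an indicator of probability at most $2\lambda M$, times an independent binomial variable with parameters $(M,\rho)$. Its moments of order $r=2,4$ are thus at most $C\lambda M(M\rho)^r$. Treating odd and even blocks separately,
$$\mathbb EH^4\le C\big(R(M\rho)^2/k+R^2\big)\le CR.$$
We have $\min(y^2,1)\ge cy^2-c^2y^4$ for every $c\in(0,1]$. Taking $c$ small gives
$$\mathbb E\min(H^2,1)\ge c'R\quad\text{for some }c'>0.\tag{18}$$

*Step 4: conditioning on the labels.* Use (12) at $z'=\pm z$. Given the labels, $S_n$ is a sum of independent variables. Denote its conditional mean by $W$ and its conditional variance by $\widehat\Sigma$.

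Let $\ell_t^-$ be the label produced by the layers below $i$. This sequence is $M_{i-1}$-dependent and independent of $(G_t)$. Both $\mathbb E(\zeta_t|\ell_t)$ and $\mathrm{Var}(\zeta_t|\ell_t)$ have the form
$$\chi_1G_t+(1-G_t)\chi_0(\ell_t^-),\qquad|\chi_1|\le C,\quad|\chi_0|\le C\Lambda_ih^pv.$$
Here we used that $\zeta_t$ is bounded on $E$, that $\mathbb E|\zeta_t|+\mathbb E\zeta_t^2\le Ch^pv$, and that $f_l\le\Lambda_i$ for $l<i$. The covariances of $(G_t)$ are nonnegative, so by (17),
$$\mathrm{Var}\Big(k^{-1/2}\sum_t(1-G_t)\chi_0(\ell_t^-)\Big)\le C(\Lambda_ih^pv)^2\Big(\mathbb EH^2+\frac{nM_{i-1}}k\Big)=o(h^p)=o(R).$$

For the conditional means, this gives $\|W-\chi_1H\|_2=o(\sqrt R)$. In this case $\chi_1\asymp1$, because $\psi(Y)\asymp1$ on $E$. The values of $\chi_1$ for $z'=z$ and $z'=-z$ differ by $O(k^{-1/2})$.

For the conditional variances, it gives $\mathrm{Var}(\widehat\Sigma)\le C/k$. Moreover,
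$$0\le\Sigma(z')-\mathbb E\widehat\Sigma=\frac nk\mathrm{Var}\big(\mathbb E(\zeta_1|\ell_1)\big)\le C\frac nk\big(\bar w+(\Lambda_ih^pv)^2\big)=o(R).$$
Hence $\mathbb E|\widehat\Sigma-\Sigma(z')|=o(R)+O(k^{-1/2})$. The probability of $\{\widehat\Sigma<\Sigma(z')/2\}$ obeys the same bound.

Outside that event, apply the Berry–Esseen theorem conditionally. The conditional central moments of order $2+\delta_1$ have expected sum at most $Cn\mathbb E|\xi_1|^{2+\delta_1}=O(k^{-\delta_1/2})$. Therefore
$$\mathbb P(T_n\le z')=\mathbb E\,\Phi\Big(\frac{-\mu(z')-W}{\sqrt{\Sigma(z')}}\Big)+o(R)+O(k^{-\delta_1/2}).$$
The same formula holds for $T_n^*$ with $W=0$.

*Step 5: conclusion.* Let $\Theta(w,y)=\Phi(w-y)-\Phi(w)+y\Phi'(w)$. Since $\mathbb EW=0$, up to the errors above,
$$\mathbb P(T_n\le z')-\mathbb P(T_n^*\le z')=\mathbb E\,\Theta\big(-\mu(z')/\sqrt{\Sigma(z')},\ W/\sqrt{\Sigma(z')}\big).$$
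By Lemma A.3(ii), the first argument tends to $\pm w$, where $w=z/\sqrt V$. The second equals $\chi H+o(\sqrt R)$ in $L^2$, for a number $\chi\asymp1$ common to both signs. The partial derivatives of $\Theta$ are bounded by $Cy^2$ and $C|y|$, respectively. Replacing the arguments by $\pm w$ and $\chi H$ therefore costs $o(R)$.

With $\Pi(y)=\Phi(w-y)-\Phi(-w-y)$, the left side of (4) thus equals
$$\mathbb E[\Pi(0)-\Pi(\chi H)]+o(R)+O(k^{-\delta_1/2}).$$
The function $\Pi$ is even and strictly decreasing on $[0,\infty)$, and $\Pi''(0)<0$. Hence $\Pi(0)-\Pi(y)\ge c\min(y^2,1)$, and (18) completes the proof. ∎

*Proof of Corollary 4.2.* (i) Sufficiency follows from Theorems 2.1 and 3.1. If $R_n(a)\not\to0$, apply Theorem 4.1 within an infinite set on which $R_n(a)$ is bounded away from $0$. Since $T_n^*\to\mathcal N(0,V)$, (4) rules out the same limit for $T_n$.

(ii) Let $T'_n$ be the statistic for the response $Y|Y|$, whose limiting variance is $4V$. For any data sequence, $\{T_n\le1\}=\{T'_n\le2+k^{-1/2}\}$. Consequently,
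$$d_K(T_n,\mathcal N(0,V))+d_K(T_n',\mathcal N(0,4V))\ge\Phi\Big(\frac{1+k^{-1/2}/2}{\sqrt V}\Big)-\Phi\Big(\frac1{\sqrt V}\Big)\ge ck^{-1/2}.$$
Consider the independent sequence and the sequence of Theorem 4.1, each with both responses. Let $d_n$ be the largest of their four distances to the respective Gaussian limits. Along $(n_i)$ we have $2d_n\ge ck^{-1/2}$ and, by (4), $4d_n\ge c\min(1,R_n(a))-Ck^{-1/2}$. Hence $d_n\ge c'(k^{-1/2}+\min(1,R_n(a)))$. One of the four sequences attains $d_n$ for infinitely many $n_i$. ∎
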